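# Sharp iteration bounds for infeasible path following over symmetric cones when the starting point is too small

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of infeasible path following depends on the starting point, for solvable monotone linear complementarity problems over a symmetric cone of rank $r$. Let $T$ be the size of a solution relative to a well-centered start. A method with one full Nesterov–Todd step per iteration reduces the residual and the barrier parameter by the factor $\exp(-L)$, $L\ge1$, within $10\sqrt r\,L+3\sqrt{TL}+1$ iterations. For $r$ and $L$ above fixed thresholds, this order is optimal in all three parameters among methods that move along straight segments in a fixed two-sided neighborhood of the infeasible central path. Already for $2\times2$ matrices, straight-step methods that keep the gap within a constant factor of its initial value can need $\Omega(\sqrt T)$ steps, which is exponential in the input length.

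We also prove a trichotomy for a fixed problem and a fixed $L$. Let the initial barrier parameter $\mu^0$ tend to zero, either by shrinking the primal starting vector or by warm starting from the central path for another right-hand side. Then the iteration count is $\Theta((\mu^0)^{-1/2})$, $\Theta((\mu^0)^{-1/4})$ or $O(\log(1/\mu^0))$. No straight-step method with bounded gap improves the first two orders.

**Keywords:** Linear complementarity problem, infeasible interior-point method, symmetric cones, starting point, lower bounds.

**MSC(2010):** Primary: 90C51; Secondary: 90C33, 90C60.

## 1. Introduction

Let $\mathcal J$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with identity $e$ and cone of squares $\mathcal K$. Given $q\in\mathcal J$ and a linear map $M$ with $\langle u,Mu\rangle\ge0$ for all $u$, the monotone symmetric cone linear complementarity problem asks for $(x,s)\in\mathcal C:=\mathcal K\times\mathcal K$ such that

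$$s=Mx+q,\qquad \langle x,s\rangle=0. \tag{1.1}$$

We work with the slightly more general form used in [5, 10]:

$$(x,s)\in\mathcal F\cap\mathcal C,\qquad \langle x,s\rangle=0. \tag{1.2}$$

Here $\mathcal F$ is a translate of an $n$-dimensional subspace $\mathcal V\subset\mathcal J\times\mathcal J$ on which $\langle x,s\rangle\ge0$. Besides (1.1), this form contains primal-dual linear optimization over $\mathcal K$. Throughout, we assume that a solution $(x^*,s^*)$ exists.

Infeasible interior-point methods (IIPMs) were analyzed for semidefinite optimization by Zhang [22] and by Potra and Sheng [14], and over symmetric cones by Rangarajan [15]. Roos [16] introduced an IIPM with full Newton steps for linear optimization and later removed its centering steps [17]. Kheirfam and Mahdavi-Amiri [9] carried the latter method over to (1.1), using Nesterov–Todd (NT) steps [13]. Starting at $(\rho_pe,\rho_de)$, they reduce the residual and the barrier parameter by the factor $\exp(-L)$ in $46rL$ iterations, assuming that

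$$\|x^*\|_\infty\le\rho_p,\qquad \|s^*\|_\infty\le\rho_d, \tag{1.3}$$

and that $\|\rho_pMe+q\|_F\le\rho_d$. Gu and Roos [7] refuted a conjecture of [16] that would have improved the order of such bounds. Recent full-step analyses still have bounds linear in the rank and still assume a start that dominates a solution [11].

Condition (1.3) cannot be checked in advance, and semidefinite solvers are known to be sensitive to the size of the start [20]. We ask what it costs when (1.3) fails. For a start $(x^0,s^0)$ with barrier parameter $\mu^0$, put

$$T:=\frac{\langle x^0,s^*\rangle+\langle x^*,s^0\rangle}{\mu^0}. \tag{1.4}$$

Up to normalization, this quantity appears in [14]. For the start of [9], where $\mu^0=\rho_p\rho_d$, it equals $\operatorname{tr}(x^*)/\rho_p+\operatorname{tr}(s^*)/\rho_d$, and (1.3) gives $T\le r$. The usual estimate of a single step leads to an iteration bound of order $(r+T)L$. We prove the following.

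1. **The worst case is of order $\sqrt r\,L+\sqrt{TL}$.** The step of [9], with a barrier update computed from a quadratic equation, attains this bound from every well-centered start without knowing $T$ (Theorem 3.4). For $r$ and $L$ above fixed thresholds, no straight-step method in a fixed two-sided neighborhood has a better order (Theorem 4.7).

2. **The exponential cost appears in fixed dimension.** For a $2\times2$ problem, every straight-step method with bounded gap needs $\Omega(\sqrt T)$ steps (Corollary 4.3). Separate primal and dual step lengths do not remove this obstacle (Proposition 4.5).

3. **A fixed problem has one of only three behaviors.** Fix $L$, and let $\mu^0\to0$ along one of the cold or warm starts of subsection 5.1. The iteration count is then $\Theta((\mu^0)^{-1/2})$, $\Theta((\mu^0)^{-1/4})$ or $O(\log(1/\mu^0))$, with an explicit criterion for each case (Theorem 5.3). In particular, multiply the right-hand side of a primal and dual strictly feasible semidefinite program by $R$, and start at the identity. Then the count is either $\Theta(\sqrt R)$ or $O(\log R)$ (Corollary 5.4).

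The lower bounds concern a class of methods. They do not apply to homogeneous embeddings [21], restarts, curved steps, or methods that let the gap grow sufficiently. In particular, bounds with the factor $\sqrt r$ have long been available through embeddings.

Counting the segments of a polygonal curve in a neighborhood is the approach of Allamigeon et al. [1], whose examples are linear programs of growing dimension. Pushing the central path toward the boundary with repeated constraints, as we do in subsection 4.3, follows Deza et al. [3]; see also [12]. The exponent $1/2$ is related to the order $\epsilon^{-1/2}$ needed to approximate solution paths of concavely parameterized problems [6].

We use standard facts about Jordan algebras from [4]. The inner product is $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, its norm is $\|\cdot\|_F$, and $\|x\|_\infty$ is the largest absolute eigenvalue of $x$. We have $\|x\circ y\|_F\le\|x\|_F\|y\|_F$. The quadratic representation is $P(x)y=2x\circ(x\circ y)-x^2\circ y$. For $x,s\in\operatorname{int}\mathcal K$, there is a unique $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$. For $\mu>0$, set

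$$v:=\frac{P(w^{-1/2})x}{\sqrt\mu}=\frac{P(w^{1/2})s}{\sqrt\mu},\qquad \delta(x,s;\mu):=\delta(v):=\tfrac12\|v^{-1}-v\|_F .$$

The elements $\mu v^2$ and $P(x^{1/2})s$ have the same eigenvalues. These do not change when $(x,s)$ is replaced by $(P(u)x,P(u)^{-1}s)$ with $u\in\operatorname{int}\mathcal K$ [18, 19]. Lemma 30 of [18] gives

$$\|P(x^{1/2})s-\gamma e\|_F\le\|x\circ s-\gamma e\|_F. \tag{1.5}$$

This holds for every real $\gamma$, because $P(x^{1/2})s$ and $x\circ s$ have equal traces.

For pairs $p=(x,s)$ and $p'=(x',s')$, we write

$$Q(p):=\langle x,s\rangle,\qquad B(p,p'):=\langle x,s'\rangle+\langle x',s\rangle .$$

Thus $Q(p\pm p')=Q(p)\pm B(p,p')+Q(p')$. Both $Q$ and $B$ are nonnegative on $\mathcal C$, and $Q$ is nonnegative on $\mathcal V$. We call $Q(p)$ the gap of $p$.

Section 2 describes the algorithm and Section 3 bounds its complexity. Section 4 proves the matching lower bounds. Section 5 treats a fixed problem.

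## 2. Infeasible full-NT step IPM

### 2.1. The perturbed problems

Let $p^0=(x^0,s^0)\in\operatorname{int}\mathcal C$ and $\mu^0>0$. We call this start *well-centered* if $\delta(x^0,s^0;\mu^0)\le1/6$. An example is $(\rho_pe,\rho_de)$ with $\mu^0=\rho_p\rho_d$, for arbitrary $\rho_p,\rho_d>0$. With $p^*=(x^*,s^*)$, define

$$\mathcal F_\nu:=\nu p^0+(1-\nu)p^*+\mathcal V,\qquad 0\le\nu\le1 .$$

Any point of $\mathcal F$ may replace $p^*$ here, so no solution has to be known. For (1.1), the set $\mathcal F_\nu$ is given by

$$s-Mx-q=\nu r_q^0,\qquad r_q^0:=s^0-Mx^0-q.$$

The barrier parameter attached to a point of $\mathcal F_\nu$ is always $\mu=\nu\mu^0$.

### 2.2. An iteration of the algorithm

Let $p\in\mathcal F_\nu\cap\operatorname{int}\mathcal C$ have $\delta:=\delta(v)\le1/6$. For a displacement $\Delta p=(\Delta x,\Delta s)$, put

$$d_x:=\frac{P(w^{-1/2})\Delta x}{\sqrt\mu},\qquad d_s:=\frac{P(w^{1/2})\Delta s}{\sqrt\mu},$$

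so that $Q(\Delta p)=\mu\langle d_x,d_s\rangle$. The step of [9] with barrier update $\theta$ is defined by

$$p+\Delta p\in\mathcal F_{(1-\theta)\nu},\qquad d_x+d_s=v^{-1}-v. \tag{2.1}$$

This is a square linear system. A solution of its homogeneous version has $\Delta p\in\mathcal V$ and $Q(\Delta p)=-\mu\|d_x\|_F^2$, and hence is zero. So (2.1) has a unique solution, which is affine in $\theta$. Define

$$\omega(\theta):=\tfrac12\big(\|d_x\|_F^2+\|d_s\|_F^2\big)=2\delta^2-\langle d_x,d_s\rangle . \tag{2.2}$$

For $\theta=0$ we have $\Delta p\in\mathcal V$, so $\omega(0)\le2\delta^2\le1/18$. We choose

$$\theta:=\max\Big\{t\in\Big[0,\frac1{9\sqrt r}\Big]:\ \omega(t)\le\frac16\Big\}>0. \tag{2.3}$$

Since $\omega$ is a quadratic polynomial, this takes one factorization and two right-hand sides. Adaptive updates in full-step methods have been used before, for example in [8].

We call the step *long* if $\theta=1/(9\sqrt r)$, and *short* otherwise. A short step has $\omega(\theta)=1/6$. From (2.2) and $4\langle d_x,d_s\rangle\le\|d_x+d_s\|_F^2$, we get

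$$\langle d_x,d_s\rangle\le-\tfrac19\ \text{ for a short step},\qquad \langle d_x,d_s\rangle\le\tfrac1{36}\ \text{ for every step}. \tag{2.4}$$

### 2.3. The algorithm

> **Input:** a well-centered start $(p^0,\mu^0)$ and an accuracy $L\ge1$.
>
> Set $p:=p^0$, $\nu:=1$, $\mu:=\mu^0$.
>
> **While** $\nu>\exp(-L)$:
>
> 1. Determine $\theta$ and $\Delta p$ from (2.1) and (2.3).
> 2. Set $p:=p+\Delta p$, $\ \nu:=(1-\theta)\nu$, $\ \mu:=(1-\theta)\mu$.

*Figure 1: The algorithm.*

## 3. Analysis of the algorithm

### 3.1. Upper bound for $\delta(v^+)$

If $\delta\le1/6$, then $\lambda_{\max}(v)\le\delta+\sqrt{1+\delta^2}<1.2$. Therefore

$$\|v^2-e\|_F\le0.4,\qquad |Q(p)/\mu-r|\le0.4\sqrt r. \tag{3.1}$$

The next lemma follows the argument of [9, Section 3.1] and also controls the points between two iterates.

**Lemma 3.1.** *For $0\le\alpha\le1$, the point $p+\alpha\Delta p$ lies in $\operatorname{int}\mathcal C$. Let $v_\alpha$ be its scaled vector for the parameter $(1-\alpha\theta)\mu$. Then the eigenvalues of $v_\alpha^2$ lie in $[1/2,2]$, and $v^+:=v_1$ satisfies $\delta(v^+)\le1/6$.*

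*Proof.* By (2.1),

$$z_\alpha:=(v+\alpha d_x)\circ(v+\alpha d_s)=(1-\alpha)v^2+\alpha e+\alpha^2d_x\circ d_s .$$

Hence $\|z_\alpha-e\|_F\le0.4(1-\alpha)+\alpha^2/6\le0.4$, and $z_\alpha\in\operatorname{int}\mathcal K$. If one of the two factors were singular, it would annihilate a primitive idempotent $c$, giving $\langle z_\alpha,c\rangle=0$. By continuity, both factors therefore stay in $\operatorname{int}\mathcal K$.

Scaling invariance and (1.5) give

$$\|(1-\alpha\theta)v_\alpha^2-e\|_F\le\|z_\alpha-e\|_F.$$

Since $\theta\le1/9$, the eigenvalues of $v_\alpha^2$ lie in $[0.6,1.6]$. For $\alpha=1$, the right-hand side is at most $1/6$, and so

$$\delta(v^+)\le\frac{\|(v^+)^2-e\|_F}{2\lambda_{\min}(v^+)}\le\frac{\theta\sqrt r+1/6}{2\sqrt{(1-\theta)\,5/6}}\le\frac{5/18}{2\sqrt{20/27}}<\frac16. \qquad\square$$

Thus the algorithm is well defined. We denote its iterates and parameters by $p^k$, $\nu_k$ and $\theta_k$.

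### 3.2. Upper bound for the sum of $1/\theta_k$

A single update may be very small. The following inequality shows that this cannot happen often.

**Lemma 3.2.** *Let $t_0>t_1>\dots>t_m$ and $z^k\in\mathcal F_{t_k}$. Then*

$$\sum_{k=0}^{m-1}\frac{Q(z^{k+1}-z^k)}{t_k-t_{k+1}}\ \ge\ \frac{Q(z^m-z^0)}{t_0-t_m}.$$

*Proof.* The quotients $(z^{k+1}-z^k)/(t_k-t_{k+1})$ lie in the affine space $p^*-p^0+\mathcal V$. The form $Q$ is convex on this space, because it is nonnegative on $\mathcal V$. Apply Jensen's inequality with the weights $(t_k-t_{k+1})/(t_0-t_m)$. $\square$

**Lemma 3.3.** *If $\nu_N\ge\exp(-L)$, then at most $9\sqrt r\,L$ of the first $N$ steps are long, and the short ones among them satisfy*

$$\sum_{k\ \mathrm{short}}\frac1{\theta_k}\le9T+36rL.$$

*Proof.* We have $\sum_{k<N}\theta_k\le-\log\nu_N\le L$, which proves the first claim.

Apply Lemma 3.2 to $p^0,\dots,p^N,p^*$, with the parameters $\nu_0,\dots,\nu_N,0$. This gives

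$$\mu^0\sum_{k<N}\frac{\langle d_x^k,d_s^k\rangle}{\theta_k}\ \ge\ Q(p^*-p^0)-\frac{Q(p^*-p^N)}{\nu_N}.$$

Here $Q(p^*-p^0)=Q(p^0)-\mu^0T$ and $Q(p^*-p^N)\le Q(p^N)$. By (3.1), the right-hand side is at least $-\mu^0(T+0.8\sqrt r)$. Now (2.4) yields

$$\frac19\sum_{k\ \mathrm{short}}\frac1{\theta_k}\le T+0.8\sqrt r+\frac{9\sqrt r}{36}\cdot9\sqrt r\,L\le T+4rL. \qquad\square$$

### 3.3. Complexity

**Theorem 3.4.** *Let (1.2) have a solution, let the start be well-centered, and let $L\ge1$. Then the algorithm stops after at most*

$$10\sqrt r\,L+3\sqrt{TL}+1$$

*iterations, where $T$ is given by (1.4) for any solution.*

*Proof.* Suppose that $\nu_N\ge\exp(-L)$. Let $L_1$ and $L_2$ be the sums of $\theta_k$ over the long and the short steps with $k<N$. Then $L_1+L_2\le L$, and there are $9\sqrt r\,L_1$ long steps. By the Cauchy–Schwarz inequality and Lemma 3.3, the number of short steps is at most

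$$\sqrt{L_2(9T+36rL)}\le3\sqrt{TL}+6\sqrt{rL_2L}\le3\sqrt{TL}+\sqrt r\,(9L_2+L).$$

Hence $N\le10\sqrt r\,L+3\sqrt{TL}$. $\square$

For (1.1), both the gap and the norm of the residual end at most $\epsilon$ if

$$L\ge\log\frac{\max\{2r\mu^0,\|r_q^0\|_F\}}{\epsilon}.$$

## 4. Lower bounds

### 4.1. Trajectories

A *trajectory with $N$ steps* is a sequence of points $p^k\in\mathcal F_{\nu_k}\cap\mathcal C$ that begins at the given start, with $1=\nu_0\ge\dots\ge\nu_N>0$. Consecutive points are joined by straight segments, along which $\nu$ is interpolated linearly. Nothing is assumed about how the points are computed.

We consider two conditions, each imposed at every point of every segment.

- $(\mathrm N_\beta)$: The point is interior, and the eigenvalues of $v^2$, formed with $\mu=\nu\mu^0$, lie in $[1/\beta,\beta]$.
- $(\mathrm G_\Gamma)$: The gap is at most $\Gamma\mu^0$.

The first condition implies the second with $\Gamma=\beta r$. By Lemma 3.1, our algorithm satisfies $(\mathrm N_2)$.

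Condition $(\mathrm G_\Gamma)$ involves no centrality. If every step satisfies $B(p,\Delta p)\le0$, it is enough to check it at the iterates. Indeed, the gap along a segment is then a quadratic with nonpositive initial slope, so its maximum is at an endpoint. The usual Newton directions with centering parameter at most one have this property. Thus $(\mathrm G_\Gamma)$ covers methods that use these directions with a common primal and dual step length and a nonincreasing gap.

The next lemma is used for the lower bounds and again for the upper bounds of Section 5.

**Lemma 4.1.** *Let $p(\nu)\in\mathcal F_\nu\cap\mathcal C$ be affine in $\nu$ on an interval $I$ of positive length, with $Q(p(\nu))\le G$ on $I$. Let $t_1,t_2$ lie in the closed middle third of $I$. If $z_i\in\mathcal F_{t_i}\cap\mathcal C$ and $Q(z_i)\le G$ for $i=1,2$, then*

$$B(z_1,z_2)\le8G.$$

*Proof.* Put $p_i=p(t_i)$ and $f_i=z_i-p_i\in\mathcal V$. Then

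$$Q(f_i)+B(z_i,p_i)=Q(z_i)+Q(p_i)\le2G,$$

and both terms on the left are nonnegative.

The function $\nu\mapsto B(z_i,p(\nu))$ is affine and nonnegative on $I$. Its values on the middle third therefore differ by at most a factor of two. Also, $Q(f_1-f_2)\ge0$ gives $B(f_1,f_2)\le Q(f_1)+Q(f_2)$. Consequently,

$$
\begin{aligned}
B(z_1,z_2)&=B(f_1,f_2)+B(z_1,p_2)+B(z_2,p_1)-B(p_1,p_2)\\
&\le\sum_{i=1}^2\big(Q(f_i)+2B(z_i,p_i)\big)\le8G. \qquad\square
\end{aligned}
$$

In the rest of this section, the start is $(e,e)$ and $\mu^0=1$.

### 4.2. Lower bound in terms of $T$

Write the Lorentz algebra of dimension $m+2$ as the set of triples $(a,b,y)\in\mathbb R\times\mathbb R\times\mathbb R^m$, with

$$e=(1,1,0),\qquad \langle(a,b,y),(a',b',y')\rangle=aa'+bb'+2y^\top y',$$

$$\mathcal K=\{(a,b,y):\ a,b\ge0,\ ab\ge\|y\|^2\}.$$

Its rank is two. For $m=1$, it is the algebra $\mathbb S^2$ of symmetric $2\times2$ matrices.

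For $R>0$, let $D=\operatorname{diag}(2^{-1},\dots,2^{-m})$ and $\xi^*=m^{-1/2}(1,\dots,1)^\top$. Define

$$M(a,b,y)=(a,\,0,\,Dy/R),\qquad x^*=R\,(1,1,\xi^*),\qquad q=-Mx^*. \tag{4.1}$$

The map $M$ is symmetric and positive semidefinite. The pair $(x^*,0)$ solves (1.1), with $T=2R$.

**Proposition 4.2.** *Let $\Gamma\ge1$ and $R\ge192^2\,\Gamma m$. Suppose that a trajectory for (4.1) ends with $\nu_N\le2^{-m-1}$, and that its gap is at most $\Gamma\nu$ wherever $\nu\ge2^{-m-1}$. Then*

$$N\ge\frac1{192}\sqrt{\frac{Rm}{\Gamma}}.$$

*Proof.* For $x=(a,b,y)$, membership of $(x,s)$ in $\mathcal F_\nu$ means

$$s=\big(a-(1-\nu)R,\ \ \nu,\ \ Dy/R-(1-\nu)D\xi^*\big).$$

Define $\xi=\xi(\nu)$ and a reference point $z(\nu)=(x(\nu),s(\nu))$ by

$$\xi_i=\frac1{\sqrt m}\cdot\frac{(1-\nu)2^{-i}}{(1-\nu)2^{-i}+\nu},$$

$$x(\nu)=(1-\nu)R\,(1,\|\xi\|^2,\xi)+(\nu\|\xi\|^2,0,0),\qquad s(\nu)=\nu\,(\|\xi\|^2,1,-\xi).$$

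Direct substitution shows that $z(\nu)\in\mathcal F_\nu\cap\mathcal C$ and $Q(z(\nu))=\nu^2\|\xi\|^4\le\nu$. It also gives

$$B(z(t_1),z(t_2))\ge\langle x(t_1),s(t_2)\rangle\ge(1-t_1)\,R\,t_2\,\|\xi(t_1)-\xi(t_2)\|^2 .$$

Suppose that the range of $\nu$ on one segment meets $[2^{-m-1},1/2]$ in $[t_0,t_3]$, with $t_0<t_3$. Let $t_1<t_2$ trisect this interval. Choose $i\in\{1,\dots,m\}$ with $2^{-i-1}\le t_2\le2^{-i}$. For $\nu\le t_2$,

$$|\xi_i'(\nu)|=\frac{2^{-i}}{\sqrt m\,((1-\nu)2^{-i}+\nu)^2}\ge\frac1{8\sqrt m\,t_2}.$$

Lemma 4.1, with $G=\Gamma t_3$, now gives

$$8\Gamma t_3\ge\frac{R(t_2-t_1)^2}{128\,m\,t_2}\ge\frac{R(t_3-t_0)^2}{1152\,m\,t_3}.$$

Hence $1-t_0/t_3\le96\sqrt{\Gamma m/R}\le1/2$, and so $\log_2(t_3/t_0)\le192\sqrt{\Gamma m/R}$. These logarithms add up to $m$ over all segments, which proves the bound. $\square$

Taking $m=1$, and noting that $\Gamma\le4\Gamma\nu$ for $\nu\ge1/4$, we obtain the following.

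**Corollary 4.3.** *Let $\Gamma\ge1$, and let $R\ge384^2\,\Gamma$ be an integer. Problem (4.1) over $\mathbb S^2$ has rational data of length $O(\log R)$. Every trajectory for it that satisfies $(\mathrm G_\Gamma)$ needs at least $\sqrt{R/\Gamma}/384$ steps to divide the residual by four.*

For $2\times2$ blocks there is also a direct estimate.

**Lemma 4.4.** *Let $X=(a,b,y)$ and $S=(\sigma,1,-h)$ be positive semidefinite elements of $\mathbb S^2$, with $a>0$. Then*

$$\langle X,S\rangle=a(\sigma-h^2)+(b-y^2/a)+a\,(y/a-h)^2, \tag{4.2}$$

*and all three terms are nonnegative. Let $X'$ and $S'=(\sigma',1,-h')$ also be positive semidefinite. If the gap is at most $G$ on the segment from $(X,S)$ to $(X',S')$, then $|h-h'|\le3\sqrt{G/a}$.*

*Proof.* Expanding the right-hand side proves (4.2). The gap at the midpoint is at least $\langle X,S'\rangle/4$. Applying (4.2) to $(X,S)$ and to $(X,S')$ gives $|y/a-h|\le\sqrt{G/a}$ and $|y/a-h'|\le2\sqrt{G/a}$. $\square$

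This lemma handles separate primal and dual step lengths. For $R\ge1$, consider the semidefinite program

$$\min\{X_{11}-2X_{12}+X_{22}+RY_{11}:\ X_{11}=R,\ Y_{12}=-1,\ Y_{22}=1,\ X,Y\in\mathbb S^2_+\}. \tag{4.3}$$

Denote the dual slacks of $X$ and $Y$ by $S$ and $Z$, and start all four matrices at the identity.

**Proposition 4.5.** *Consider a polygonal curve of positive semidefinite $(X,Y,S,Z)$ from this start, with gap at most $\Gamma$. Suppose that its primal and dual residuals are $\nu_p$ and $\nu_d$ times their initial values, with both factors nonincreasing. If both factors reach $1/4$, then the curve has at least $\sqrt{R/\Gamma}/17$ segments.*

*Proof.* Along the curve,

$$X_{11}=(1-\nu_p)R+\nu_p,\qquad S_{22}=1,\qquad S_{12}=-(1-\nu_d).$$

The same relations hold for $(Z,Y)$ in place of $(X,S)$, with $\nu_p$ and $\nu_d$ interchanged.

At the first point where $\min\{\nu_p,\nu_d\}=1/2$, we may assume by this symmetry that $\nu_p=1/2\le\nu_d$. From then on $X_{11}\ge R/2$. By Lemma 4.4, each remaining segment decreases $\nu_d$ by at most $3\sqrt{2\Gamma/R}$. The total decrease must be at least $1/4$. $\square$

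### 4.3. Lower bound in terms of $r$

Let $\mathcal J=\mathbb S^2\times\mathbb R^\ell$, so that $r=\ell+2$. Write $x=((a,b,y),x_1,\dots,x_\ell)$ and $s=(S,s_1,\dots,s_\ell)$. With $c=(2\ell)^{-1/2}$, define $s=Mx+q$ by

$$S=\Big(\ell(a-1),\ 1,\ -c\sum_jx_j\Big),\qquad s_j=2cy\quad(1\le j\le\ell). \tag{4.4}$$

Then $\langle x,Mx\rangle=\ell a^2\ge0$. The pair $x^*=((1,0,0),0)$, $s^*=((0,1,0),0)$ is a solution. It satisfies (1.3) and has $T=2$.

**Proposition 4.6.** *Let $\beta\ge2$, $\ell\ge(48\beta)^2$ and $L\ge4\log(46\beta^{3/2})$. Every trajectory for (4.4) that satisfies $(\mathrm N_\beta)$ and ends with $\nu_N\le\exp(-L)$ has*

$$N\ge\frac{\sqrt r\,L}{200\beta}.$$

*Proof.* On $\mathcal F_\nu$ we have $S=(\sigma,1,-h)$, where

$$\sigma=\nu+\ell(a-1),\qquad h=c\sum_j(x_j-\nu),\qquad s_j=\nu+2cy.$$

Put $\zeta=\nu\sqrt{\ell/2}$. Then $\sum_jx_js_j=2(h+\zeta)(y+\zeta)$, and both factors are positive. Condition $(\mathrm N_\beta)$ gives

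$$\ell\nu/\beta\le2(h+\zeta)(y+\zeta)\le\beta\ell\nu . \tag{4.5}$$

It also bounds the gap of the matrix block by $2\beta\nu$. Since $a=1+(\sigma-\nu)/\ell\ge1/2$, identity (4.2) yields

$$|y/a-h|\le2\sqrt{\beta\nu},\qquad \sigma\le h^2+4\beta\nu. \tag{4.6}$$

We claim that

$$\tfrac14\sqrt{\ell\nu/\beta}\le h\le2\sqrt{\beta\ell\nu}\qquad\text{whenever }\nu\le1/(32\beta). \tag{4.7}$$

If $h>2\sqrt{\beta\nu}$, then (4.6) gives $y\ge(h-2\sqrt{\beta\nu})/2$. By (4.5), $h(h-2\sqrt{\beta\nu})\le\beta\ell\nu$. Hence $h\le(1+\sqrt{1+\ell})\sqrt{\beta\nu}$, which proves the upper bound.

Since also $h>-\zeta$, we have $h^2\le4\beta\ell\nu$. By (4.6), $a\le1+6\beta\nu\le2$. With $h_+=\max\{h,0\}$, it follows that $y\le2(h_++2\sqrt{\beta\nu})$. Then (4.5) gives

$$\ell\nu/\beta\le4\big(h_++2\sqrt{\beta\nu}+\zeta\big)^2.$$

Each of $2\sqrt{\beta\nu}$ and $\zeta$ is at most $\frac18\sqrt{\ell\nu/\beta}$. This proves (4.7).

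Now restrict the trajectory to the part from $\nu=1/(32\beta)$ to $\nu=\exp(-L)$. On a segment going from $(\nu,h)$ to $(\nu',h')$, Lemma 4.4 and (4.7) give

$$|h-h'|\le6\sqrt{\beta\nu}\le\frac{24\beta}{\sqrt\ell}\,h\le\frac h2.$$

So $\log h$ falls by at most $48\beta/\sqrt\ell$ per segment. By (4.7), its total decrease is at least $L/2-\log(46\beta^{3/2})\ge L/4$. Therefore $N\ge\sqrt\ell\,L/(192\beta)\ge\sqrt r\,L/(200\beta)$. $\square$

### 4.4. Worst-case complexity

**Theorem 4.7.** *Let $\beta\ge2$, $r\ge(48\beta)^2+2$, $L\ge4\log(46\beta^{3/2})$ and $T_0\ge2$. There is a monotone problem (1.1) of rank $r$, having a solution with $T\le T_0$ for the start $(e,e)$, on which every trajectory satisfying $(\mathrm N_\beta)$ needs at least*

$$\frac{\sqrt r\,L+\sqrt{T_0L}}{1600\,\beta}$$

*steps to reach $\nu\le\exp(-L)$. Thus, for fixed $\beta$ and in this range, Theorem 3.4 is optimal up to a constant factor among all such trajectories.*

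*Proof.* If $T_0<2\cdot10^5\beta L$, then $\sqrt{T_0L}\le7\sqrt r\,L$, and Proposition 4.6 suffices.

Otherwise, take (4.1) with $R=T_0/2$ and $m=\lfloor L\rfloor\ge3L/4$. Append $r-2$ scalar variables on which $M$ and $q$ vanish. Under $(\mathrm N_\beta)$, the Lorentz block has gap at most $2\beta\nu$. Also $\exp(-L)\le2^{-m-1}$. Proposition 4.2, with $\Gamma=2\beta$, gives

$$N\ge\frac{\sqrt{T_0L/\beta}}{453}.$$

Of this problem and (4.4), choose the one with the larger lower bound. $\square$

## 5. Analysis of a fixed problem

We now fix (1.2) and $L\ge1$, and let the start vary with $\mu^0\to0$. Constants in $O$, $\Omega$ and $\Theta$ may depend on the problem, the family of starts, $L$ and $\Gamma$, but not on $\mu^0$.

### 5.1. The limit problems

We make two assumptions.

- **(A1)** The starts are well-centered and bounded. There is a fixed pair $\hat p$ such that $p^0\in\hat p+u+\mathcal V$, where $u=u(\mu^0)\in\mathcal C$ and $\|u\|=O(\mu^0)$.
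- **(A2)** For $\exp(-L)\le\nu<1$, the problems (1.2) with affine sets $\hat{\mathcal F}_\nu:=\nu\hat p+(1-\nu)p^*+\mathcal V$ have solutions in a common bounded set.

Note that $\mathcal F_\nu=\hat{\mathcal F}_\nu+\nu u$.

We call an affine set *strictly feasible* if it meets $\operatorname{int}\mathcal C$. A strictly feasible translate of $\mathcal V$ contains, for every $\mu>0$, an interior point with $x\circ s=\mu e$, its $\mu$-center [5].

**Lemma 5.1.** *Assumptions (A1) and (A2) hold in each of the following cases.*

*(a) Cold start: $p^0=(\rho_pe,\rho_de)$ and $\mu^0=\rho_p\rho_d$, with $\rho_d$ fixed and $\rho_p\to0$. The problem either has the form (1.1) or is strictly feasible.*

*(b) Warm start: $p^0$ is the $\mu^0$-center of a fixed strictly feasible translate $\hat p+\mathcal V$.*

*Proof.* If $\tilde p\in\operatorname{int}\mathcal C$ and $p\in(\tilde p+\mathcal V)\cap\mathcal C$, then

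$$B(p,\tilde p)\le Q(p)+Q(\tilde p). \tag{5.1}$$

So the $\mu$-centers of a strictly feasible problem stay bounded as $\mu\to0$, and their limit points are solutions. This gives (A1) in case (b), with $u=0$. In case (a), take $\hat p=(0,\rho_de)$ and $u=(\rho_pe,0)$.

Suppose first that $\hat{\mathcal F}_1$ contains an interior point $\tilde p$. This is so in case (b). It is also so in case (a) for (1.1), where we may take $\tilde p=(te,\rho_de+tMe)$ with small $t>0$. Then $\nu\tilde p+(1-\nu)p^*$ is an interior point of $\hat{\mathcal F}_\nu$. Solutions $p$ therefore exist, and (5.1) gives $\nu B(p,\tilde p)=O(1)$. This proves (A2).

In the remaining case, let $(\tilde x,\tilde s)\in\mathcal F$ be interior. Then $((1-\nu)\tilde x,\,(1-\nu)\tilde s+\nu\rho_de)$ is an interior point of $\hat{\mathcal F}_\nu$. By (5.1), every solution satisfies

$$(1-\nu)\langle\tilde x,s\rangle+\nu\rho_d\operatorname{tr}(x)=O(1-\nu),$$

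and (A2) follows again. $\square$

### 5.2. The three cases

The cone $\mathcal K$ is semialgebraic. By (A2), we can therefore choose a bounded semialgebraic function $\bar p(\nu)$ that solves the limit problem for each $\nu\in[\exp(-L),1)$.

We use two standard properties of such functions [2, Chapters 2 and 8]. After finitely many points are removed, the domain consists of open intervals, called *pieces*, on which $\bar p$ is analytic. At both ends of a piece, $\bar p$ has a convergent Puiseux expansion. The exponents are nonnegative, because $\bar p$ is bounded. Hence there are $C,\gamma>0$ such that

$$\|\bar p''(\nu)\|\le C\,h^{\gamma-2}, \tag{5.2}$$

where $h$ is the distance from $\nu$ to the nearer end of its piece.

Define

$$\chi(a,b):=B(\bar p(a),\bar p(b))=-Q(\bar p(b)-\bar p(a))\ge0.$$

**Lemma 5.2.** *On each piece, $Q(\bar p')\le0$ and $Q(\bar p'')\ge0$. For $a<b$ in one piece,*

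$$\chi(a,b)=(b-a)\int_a^b-Q(\bar p'(t))\,dt+\frac12\int_a^b\!\!\int_a^bQ\big(\bar p'(t)-\bar p'(t')\big)\,dt\,dt', \tag{5.3}$$

*and both integrands are nonnegative.*

*Proof.* Divide $\chi(a,b)\ge0$ by $(b-a)^2$ and let $b\to a$. This gives $Q(\bar p')\le0$.

Since $\bar p'(t)\in\hat p-p^*+\mathcal V$, both $\bar p'(t)-\bar p'(t')$ and $\bar p''(t)$ lie in $\mathcal V$, where $Q\ge0$. Finally,

$$Q\Big(\int_a^b\bar p'\Big)=\frac12\int_a^b\!\!\int_a^bB(\bar p'(t),\bar p'(t'))\,dt\,dt'.$$

Substituting $B(f,g)=Q(f)+Q(g)-Q(f-g)$ proves (5.3). $\square$

Exactly one of the following holds.

- **Case I.** $Q(\bar p')<0$ at some point of some piece.
- **Case II.** $Q(\bar p')=0$ on all pieces, and $Q(\bar p'')>0$ at some point.
- **Case III.** $Q(\bar p')=Q(\bar p'')=0$ on all pieces.

In Cases I and II, (5.3) and continuity give a compact interval $I_0$ of positive length and a constant $c_0>0$ such that

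$$\chi(a,b)\ge c_0|a-b|^{j}\qquad(a,b\in I_0), \tag{5.4}$$

with $j=2$ in Case I and $j=4$ in Case II.

In Cases II and III, the first term of (5.3) vanishes. Since $\sqrt Q$ is a seminorm on $\mathcal V$, we obtain

$$\chi(a,b)\le\frac{(b-a)^4}{12}\max_{[a,b]}Q(\bar p'') \tag{5.5}$$

for $a<b$ in one piece. In Case III, therefore, $\chi$ vanishes within each piece. In this way monotonicity excludes every finite order of vanishing above four.

### 5.3. Complexity

**Theorem 5.3.** *Assume (A1) and (A2), and fix $L\ge1$. As $\mu^0\to0$, the number of iterations of the algorithm is*

$$
\Theta\big((\mu^0)^{-1/2}\big)\ \text{ in Case I},\qquad
\Theta\big((\mu^0)^{-1/4}\big)\ \text{ in Case II},\qquad
O\big(\log(1/\mu^0)\big)\ \text{ in Case III}.
$$

*In Cases I and II, for each fixed $\Gamma$, a lower bound of the same order holds for every trajectory that satisfies $(\mathrm G_\Gamma)$ and reaches $\nu\le\exp(-L)$.*

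*Proof.* Put $z(\nu)=\bar p(\nu)+\nu u\in\mathcal F_\nu\cap\mathcal C$. Since $\bar p$ is bounded and $u\in\mathcal C$ has norm $O(\mu^0)$, we have, uniformly in the arguments,

$$Q(z(\nu))=O(\mu^0),\qquad B(z(a),z(b))\ge\chi(a,b).$$

Moreover, the gap on the chord from $z(a)$ to $z(b)$ is at most $\chi(a,b)/4+O(\mu^0)$.

*Lower bounds.* Suppose that the range of $\nu$ on one segment of a trajectory meets $I_0$ in an interval of length $\lambda>0$. Apply Lemma 4.1 to the reference points $z$ at its two trisection points. With (5.4), this gives $c_0(\lambda/3)^j=O(\mu^0)$. The segments must cover $I_0$, so their number is $\Omega((\mu^0)^{-1/j})$. This applies to the algorithm, which satisfies $(\mathrm G_{2r})$.

*Upper bound in Case I.* The starts are bounded, so $T=O(1/\mu^0)$. Theorem 3.4 gives the claim.

*Upper bounds in Cases II and III.* Call an interval *good* if it is the middle third of an interval $[a,b]$ that lies in one piece and has $\chi(a,b)\le\mu^0$. We first show that a good interval contains $O(1)$ of the values $\nu_k$.

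Consider $m$ consecutive short steps from $p^i$ to $p^{i+m}$, with both parameters in a good interval. The chord from $z(a)$ to $z(b)$ and the two iterates have gap $O(\mu^0)$. By Lemma 4.1,

$$-Q(p^{i+m}-p^i)\le B(p^i,p^{i+m})=O(\mu^0).$$

By (2.4), each of these steps has $-Q(\Delta p)\ge\exp(-L)\mu^0/9$. Lemma 3.2 and the Cauchy–Schwarz inequality give

$$\frac{\exp(-L)\mu^0}{9}\,m^2\le(\nu_i-\nu_{i+m})\sum_{k=i}^{i+m-1}\frac{-Q(p^{k+1}-p^k)}{\nu_k-\nu_{k+1}}\le-Q(p^{i+m}-p^i).$$

Thus $m=O(1)$. By Lemma 3.3, there are only $O(1)$ long steps in total. So a good interval contains $O(1)$ of the values $\nu_k$.

We next cover a piece of length $\lambda$ by good intervals. Consider the numbers $h=2^{-i}\lambda/4$, $i\ge0$, that are at least $\mu^0/2$. For each of them, the points whose distance from the nearer end lies in $[h,2h]$ form two intervals of length $h$. Divide each into $n_h\ge2$ equal parts. Every part is the middle third of an interval $[a,b]$ at distance at least $h/2$ from the ends of the piece. By (5.2) and (5.5),

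$$\chi(a,b)\le C'h^{2\gamma}/n_h^4$$

for a constant $C'$.

In Case II, all parts are good if

$$n_h=2+\big\lceil(C'h^{2\gamma}/\mu^0)^{1/4}\big\rceil.$$

The numbers $h^{\gamma/2}$ form a convergent geometric series, so $\sum_hn_h=O((\mu^0)^{-1/4})$. In Case III, $n_h=2$ suffices, and $\sum_hn_h=O(\log(1/\mu^0))$.

The points left uncovered lie within distance $\mu^0$ of the finitely many ends of pieces. By Lemma 3.3, every step except possibly the last has

$$\theta_k\ge\frac1{9T+36rL}=\Omega(\mu^0).$$

So only $O(1)$ of the values $\nu_k$ are uncovered. Summing over the pieces completes the proof. $\square$

The three growth rates are mutually exclusive, so the case does not depend on the selection $\bar p$.

For linear optimization, the criterion can be read from an optimal value function. Consider $\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\}$ together with its dual, and put

$$g(\eta):=\min\{\langle c+\eta e,x\rangle:\ Ax=b,\ x\in\mathcal K\}.$$

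**Corollary 5.4.** *Let the primal and dual problems be strictly feasible, and fix $L\ge1$. Replace $b$ by $Rb$, start at $(e,e)$ with $\mu^0=1$, and let $R\to\infty$.*

*(a) If $g$ is piecewise affine, with finitely many pieces, on $[1/(\exp(L)-1),\infty)$, then the algorithm takes $O(\log R)$ iterations.*

*(b) Otherwise it takes $\Theta(\sqrt R)$ iterations. For fixed $\Gamma$, every trajectory satisfying $(\mathrm G_\Gamma)$ then needs $\Omega(\sqrt R)$ steps to reach the same accuracy.*

*Proof.* Dividing $x$ and $\mu$ by $R$ changes neither $v$ nor the scaled steps. It produces the original problem with the cold start $\rho_p=1/R$, $\rho_d=1$. Here $\mathcal V=\ker A\times\operatorname{range}A^*$. The form $Q$ vanishes on $\mathcal V$, so Case II is impossible.

Write $\bar p(\nu)=(1-\nu)(X(\eta),S(\eta))$, with $\eta=\nu/(1-\nu)$. Then $(X(\eta),S(\eta))$ is a primal-dual optimal pair for the cost $c+\eta e$, and

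$$\chi(\nu,\nu')=-(1-\nu)(1-\nu')(\eta-\eta')\big(\operatorname{tr}X(\eta)-\operatorname{tr}X(\eta')\big).$$

Hence Case III holds exactly when $\operatorname{tr}X$ is constant on each piece. Now $\operatorname{tr}X(\eta)$ is a supergradient of the concave function $g$, and it is analytic on each piece. So this condition is equivalent to $g$ being piecewise affine. $\square$

We finish by showing that all three cases occur.

**Example 5.5 (Case I).** Minimize $X_{11}-2X_{12}+X_{22}$ over $X\in\mathbb S^2_+$ with $X_{11}=1$. This problem and its dual are strictly feasible, and

$$g(\eta)=1+\eta-\frac1{1+\eta}.$$

So Corollary 5.4(b) applies.

More generally, suppose that a matrix problem has $\bar x+\bar s\succ0$ at some point of a piece. Differentiating $\bar x\bar s=0$ in a common eigenbasis, with eigenvalues $x_i$ and $s_j$, gives

$$Q(\bar p')=-2\sum_{x_i>0,\ s_j>0}\frac{s_j}{x_i}\,(\bar x'_{ij})^2.$$

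Thus Case I holds whenever the range of a strictly complementary limit solution turns with nonzero speed.

**Example 5.6 (Case II).** In $\mathbb S^3$, let $f(t)=(1,t,t^2)^\top$ and $k(t)=(t^2,-2t,1)^\top$. Write

$$\pi(t):=\big(f(t)f(t)^\top,\ k(t)k(t)^\top\big)=\sum_{i=0}^4t^i\pi_i.$$

Since $f(t)^\top k(t')=(t-t')^2$, each $\pi(t)$ is complementary and $B(\pi(t),\pi(t'))=2(t-t')^4$. With $d=(\operatorname{diag}(0,1,1),\operatorname{diag}(1,4,0))$, direct computation gives

$$Q(\alpha d+\alpha_2\pi_2+\alpha_3\pi_3+\alpha_4\pi_4)=4\alpha^2+8\alpha\alpha_2+6\alpha_2^2\ge0.$$

The form $Q$ has signature $(6,6)$. So the span of $d,\pi_2,\pi_3,\pi_4$ extends to a six-dimensional subspace $\mathcal V$ on which $Q\ge0$.

Take $\mathcal F=\pi(1)+\mathcal V$ and $\hat p=\pi(0)$. The point $\hat p+d$ is interior, so Lemma 5.1(b) applies. We may choose $\bar p(\nu)=\pi(1-\nu)$. Then $\chi(a,b)=2(a-b)^4$, which is Case II.

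**Example 5.7 (Case III).** Let $\mathcal K$ be the nonnegative orthant. On each piece, analyticity and $\bar x_i\bar s_i=0$ force one of $\bar x_i$ and $\bar s_i$ to vanish identically. Hence $\chi=0$ within each piece, and Case III always holds. For a fixed problem and the starts considered here, the two power laws therefore require a nonpolyhedral cone.

Lemma 5.1 does not cover starts in which $\rho_p$ and $\rho_d$ tend to zero together. Theorem 3.4 still applies to them, but we leave their exact exponents on a fixed problem open.
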